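# A Short Proof that Fine Covers of a Compact Set Reduce the Lagrangian Duality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The duality gap theorem of Barrientos and Correa is proved directly, using the distances to the sublevel sets of the data. The proof applies to any feasible program with finitely many inequality constraints and real-valued lower semicontinuous data on a compact set. It gives an explicit bound for the admissible diameter of the cover.

**Key words:** Constrained global optimization, duality gap, Lagrangian bounds, branch and bound methods

## 0. Introduction

This note concerns the gap between a nonconvex program and its Lagrangian dual. When the domain is covered by small sets and a separate dual is solved on each of them, the least of the resulting values is a lower bound for the optimum. The principal result of Barrientos and Correa [1, Theorem 1.2] states that, for continuous data on a compact domain, this bound is within $\varepsilon$ of the optimum for every sufficiently fine cover. The convergence analysis of their algorithm rests on it.

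Lagrangian bounds on subdomains go back to Falk [5], and the principle of reducing the gap by partitioning is due to Ben-Tal, Eiger and Gershovitz [2]. Dür and Horst [4] showed that the gap vanishes in the limit for very general classes of problems. Dür [3] improved the convergence theory and detected infeasible partition sets from their dual values. Tuy [8] studied partly convex problems, in which only some of the variables are partitioned. That setting is not considered here.

The proof in [1] introduces value functions on balls of variable radius and proves their continuity at radius zero by means of a result from parametric optimization. It then treats feasible and infeasible centers separately and extracts a finite subcover. This produces one good cover, and a further argument is needed to reach all fine covers.

The proof given here rests on one observation: *on a small set, either the objective is everywhere above the optimal value minus $\varepsilon$, or one constraint is everywhere violated.* In both cases the required multipliers can be written down. The two ingredients are classical. The use of distance functions comes from the textbook proof of Lebesgue's number lemma (see Munkres [7, Lemma 27.5]), and testing one constraint at a time is a familiar deletion rule in branch and bound (see Horst and Tuy [6]). The contribution is their combination into a short proof that invokes none of the works above.

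Section 1 contains this proof. In Section 2 we deduce finite termination of the method of [1] on a convex domain, under its remaining hypotheses, and show that convexity cannot simply be omitted. The last section compares the proof with the usual limiting argument.

## 1. Reduction of the Duality Gap

Let $B\subset\mathbb R^n$ be compact and let $f_0,\dots,f_m:B\to\mathbb R$ be lower semicontinuous. Consider the program

$$\text{(P)}\qquad \alpha=\min\{f_0(y): y\in B,\ f_i(y)\leqslant 0,\ i\in\{1,\dots,m\}\}, \tag{1}$$

which we assume to be feasible, so that it has a solution $y^*$. Its Lagrange function is $L(y,u)=f_0(y)+\sum_{i=1}^m u_if_i(y)$, and the dual bound of a set $R\subset B$ is

$$d(R)=\sup_{u\in\mathbb R^m_+}\ \inf_{y\in R}L(y,u). \tag{2}$$

A *closed cover* is a family $\Lambda$, finite or infinite, of non-empty closed sets whose union is $B$. We write

$$\gamma(\Lambda)=\inf_{R\in\Lambda}d(R),\qquad \delta(\Lambda)=\sup_{R\in\Lambda}\operatorname{diam}(R). \tag{3}$$

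Some member of $\Lambda$ contains $y^*$, and $L(y^*,u)\leqslant\alpha$ for all $u\in\mathbb R^m_+$. Hence $\gamma(\Lambda)\leqslant\alpha$.

We can now prove the main result. Its case of continuous data is Theorem 1.2 of [1].

**THEOREM 1.1.** *Suppose that $B$ is compact, that $f_0,\dots,f_m:B\to\mathbb R$ are lower semicontinuous, and that (P) is feasible. Then for every $\varepsilon>0$ there is $\delta>0$ such that every closed cover $\Lambda$ of $B$ with $\delta(\Lambda)\leqslant\delta$ satisfies*

$$0\leqslant\alpha-\gamma(\Lambda)\leqslant\varepsilon. \tag{4}$$

*Proof.* By the definition of $\alpha$, the closed sets

$$K_0=\{y\in B: f_0(y)\leqslant\alpha-\varepsilon\},\qquad K_i=\{y\in B: f_i(y)\leqslant0\}\quad(1\leqslant i\leqslant m)$$

have no common point. So the function $y\mapsto\max_{0\leqslant i\leqslant m}\operatorname{dist}(y,K_i)$ is positive on $B$. It is continuous (or identically $+\infty$, if $K_0$ is empty), and therefore exceeds some $\delta>0$ throughout the compact set $B$.

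Let $R\in\Lambda$ have diameter at most $\delta$, and pick a point of $R$. This point is farther than $\delta$ from some $K_i$, so $R$ misses that $K_i$.

- If $i=0$, the choice $u=0$ gives $d(R)\geqslant\min_R f_0>\alpha-\varepsilon$.
- If $i\geqslant1$, then $\min_R f_i>0$ because $R$ is compact. Taking $u_i=t$ and the other multipliers zero gives $d(R)\geqslant\min_R f_0+t\min_R f_i$ for all $t\geqslant0$, so $d(R)=+\infty$.

Hence $\gamma(\Lambda)\geqslant\alpha-\varepsilon$. □

**REMARK.** The theorem also holds for covers that are not closed, since taking the closure of $R$ preserves its diameter and does not increase $d(R)$. Moreover, the proof shows that any positive $\delta$ smaller than

$$\rho=\min_{y\in B}\ \max_{0\leqslant i\leqslant m}\operatorname{dist}(y,K_i) \tag{5}$$

is admissible.

**REMARK.** A fixed list of $m+1$ multiplier vectors suffices for all fine covers. If $K_0$ is empty, $u=0$ alone suffices. Otherwise fix $0<\delta<\rho$. For $i\geqslant1$, the compact set

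$$S_i=\{z\in B:\operatorname{dist}(z,K_i)\geqslant\rho-\delta\}$$

misses $K_i$. So there is $\eta>0$ such that $f_i\geqslant\eta$ on $S_i$ for all $i\geqslant1$. By (5) and the triangle inequality, a subset of $B$ of diameter at most $\delta$ either misses $K_0$ or lies in some $S_i$.

Put $T=(\alpha-\min_Bf_0)/\eta$ and let $e_i$ be the $i$-th unit vector. Then $L(\cdot,Te_i)\geqslant\alpha$ on $S_i$. Thus (4) remains true when $u$ in (2) ranges only over $0,Te_1,\dots,Te_m$.

## 2. Application to a Branch and Bound Method

The method of [1, Section 2] starts from $\Lambda=\{B\}$ and alternates two steps.

**The Bounding.** For each $R\in\Lambda$, compute $d(R)$ and choose an arbitrary test point in $R$. Let $\alpha(\Lambda)$ be the least value of $f_0$ at the feasible points found so far, or $+\infty$ if there are none. Stop if $\alpha(\Lambda)-\gamma(\Lambda)\leqslant\varepsilon$.

**The Branching.** Replace a member of $\Lambda$ having the least dual bound by a closed cover of that member.

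The next statement corresponds to Theorems 2.1 and 2.2 of [1], with the added hypothesis that $B$ is convex. This hypothesis holds in the quadratic application of [1], where $B$ is a box.

**THEOREM 2.1.** *Suppose that $B$ is compact and convex, and that*

*(i) $f_0$ is continuous on $\mathbb R^n$;*

*(ii) $f_1,\dots,f_m$ are finite and convex on $\mathbb R^n$;*

*(iii) some $y_0\in B$ satisfies $f_i(y_0)<0$ for all $i\in\{1,\dots,m\}$.*

*Then for every $\varepsilon>0$ there is $\delta>0$ such that $\delta(\Lambda)\leqslant\delta$ implies $\alpha(\Lambda)-\gamma(\Lambda)\leqslant\varepsilon$. Consequently, if the branching makes $\delta(\Lambda)$ tend to zero in any infinite run, the method stops after finitely many iterations with a feasible point $y$ satisfying $f_0(y)-\alpha\leqslant\varepsilon$.*

*Proof.* For small $s>0$, the point $z=(1-s)y^*+sy_0\in B$ satisfies $f_0(z)<\alpha+\varepsilon/2$ and $f_i(z)<0$ for all $i\geqslant1$. Finite convex functions are continuous, so these inequalities persist near $z$. When $\delta(\Lambda)$ is small, they hold at the test point of a member containing $z$, and so $\alpha(\Lambda)\leqslant\alpha+\varepsilon/2$.

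By Theorem 1.1, we also have $\gamma(\Lambda)\geqslant\alpha-\varepsilon/2$ when $\delta(\Lambda)$ is small. This proves the first assertion, and hence termination. At termination, the best feasible point $y$ satisfies $f_0(y)=\alpha(\Lambda)\leqslant\gamma(\Lambda)+\varepsilon\leqslant\alpha+\varepsilon$. □

**REMARK.** Without an additional hypothesis on $B$, Theorems 2.1 and 2.2 of [1] fail. Take

$$T_k=\{0\}\cup\{1/l: l\in\mathbb N,\ l\geqslant k\},\qquad B=\{-1\}\cup T_1,\qquad f_0(y)=-y,\qquad f_1(y)=y.$$

Then $B$ is compact, $\alpha=0$, and (i)–(iii) hold with $y_0=-1$. Test the point $1$ in $B$ and split $B$ into $\{-1\}$ and $T_1$. Thereafter, test $1/k$ in $T_k$ and split $T_k$ into $\{1/k\}$ and $T_{k+1}$.

Since $d(T_k)=0$, $d(\{-1\})=1$ and $d(\{1/l\})=+\infty$, this run obeys the branching rule. The diameters $\delta(\Lambda)=1/k$ tend to zero, but $\alpha(\Lambda)=1$ after every branching. So the method never stops when $\varepsilon<1$. The example concerns only the upper bounds and does not affect Theorem 1.1.

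## 3. Concluding Remarks

The shortest other proof of Theorem 1.1 known to us is the usual limiting argument, in the spirit of [3, 8]. It has four steps:

1. Assume that there are sets $R_k$ with diameters tending to zero and $d(R_k)\leqslant\alpha-\varepsilon$.
2. Extract a subsequence of these sets converging to a point $y$.
3. Pass to the limit in $\inf_{R_k}L(\cdot,u)$ for each fixed $u$.
4. Reach a contradiction by evaluating $\sup_uL(y,u)$, separately for feasible and infeasible $y$.

The two choices of multipliers in Section 1 are those of the fourth step. The simplification is that they already work on the whole set $R$, once $R$ misses one of the sets $K_i$. The first three steps are then replaced by the positivity of one distance function, which also supplies the explicit threshold (5).

Our account of [2–4, 8] relies on abstracts and recollection rather than on the full texts. No priority is claimed for the convergence statement or for its extension to lower semicontinuous data.
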